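# On Dynamic Programming with Borel State Space, Compact Action Sets and Bounded Relative Values in Place of a Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study dynamic programming with a Borel state space, compact action sets, upper semicontinuous returns bounded by a weight function, and weakly or setwise continuous transitions. No recurrence is assumed, and the optimal average return may depend on the initial state. For each $N\ge-1$ we give a necessary and sufficient condition for the nested optimality equations up to order $N$, with an inequality at order $N+1$, to have a solution of finite weighted norm that describes an $N$-discount optimal stationary policy. The condition holds if the relative values of the stationary policies are uniformly bounded up to order $N+1$; order $N$ is not enough. If they are bounded at all orders and the bounds satisfy Carleman's condition, a stationary policy is Blackwell optimal. In particular, Tijms's theorem on Doeblin models holds without two of its four continuity and compactness assumptions, and its policy can be chosen Blackwell optimal.

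KEY WORDS & PHRASES: *Dynamic programming, Borel state space, weak continuity, multichain model, average return, nested optimality equations, sensitive discount optimality.*

## 1. INTRODUCTION

Let the state space $S$ be a Borel subset of a Polish space and let $A$ be a compact metric space. The actions available in state $s$ form a nonempty compact set $A(s)\subset A$, and $K=\{(s,a):a\in A(s)\}$ is a Borel set. The return $r$ is a Borel function on $K$, and the transition law $q(\cdot|s,a)$ is a Borel kernel.

Policies are Borel measurable and may use randomization and the whole history. Let $F$ be the set of Borel maps $f$ with $f(s)\in A(s)$ for all $s$. We identify $f$ with the stationary policy it defines. Writing $X_t,a_t$ for the states and actions, with $X_0=s$, put
$$g(\pi,s)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E_\pi r(X_t,a_t),\qquad V_\rho(\pi,s)=\sum_{t\ge0}\beta^{t+1}E_\pi r(X_t,a_t),$$
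where $\rho>0$ and $\beta=1/(1+\rho)$. A policy $\pi^*$ is called

- *average return optimal* if $g(\pi^*,s)\ge g(\pi,s)$ for all $\pi,s$;
- *$N$-discount optimal* if $\liminf_{\rho\downarrow0}\rho^{-N}\{V_\rho(\pi^*,s)-V_\rho(\pi,s)\}\ge0$ for all $\pi,s$;
- *Blackwell optimal* if for all $\pi,s$ there is $\rho(\pi,s)>0$ such that $V_\rho(\pi^*,s)\ge V_\rho(\pi,s)$ for $\rho<\rho(\pi,s)$.

The last two notions come from VEINOTT [20] and BLACKWELL [4], the latter in the form used by DEKKER & HORDIJK [6].

Building on ROSS [15], TIJMS [19, Theorem 2] obtained an average return optimal stationary policy and a bounded continuous solution of the optimality equation. He takes $S$ locally compact, $K=S\times A$, $r$ bounded and continuous (A1), and $q$ weakly continuous (A2). He also assumes setwise continuity in the action or compactness of $S$ (A3), total variation continuity in the state (A4), and a Doeblin condition uniform over $F$ (A5).

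Weakly continuous models were later treated by SCHÄL [17], JAŚKIEWICZ & NOWAK [11] and FEINBERG, KASYANOV & ZADOIANCHUK [8], under hypotheses that make the optimal average return constant. For the more selective criteria, see HORDIJK & SLADKÝ [9] and [6] when $S$ is denumerable. The closest work on Borel spaces is that of HORDIJK & YUSHKEVICH [10], who obtain Blackwell optimal policies assuming transition densities and uniform geometric convergence of the chains.

Our aim is to dispense with recurrence conditions and densities. Section 2 gives an exact criterion, at every order $N$, for a stationary policy to be optimal and to be certified by the nested optimality equations. The criterion asks only for approximate subsolutions of bounded size, and these may depend on the initial state and on the competing policy. Section 3 verifies it from bounds on the relative values of the stationary policies. This covers multichain models and polynomial rates of convergence, and it contains the theorem of Tijms. Section 4 shows that the required order and growth of the bounds are sharp.

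## 2. A CRITERION FOR THE OPTIMALITY OF A STATIONARY POLICY

Write $Pu(s,a)=\int u(x)\,q(dx|s,a)$, $P_fu(s)=Pu(s,f(s))$ and $r_f(s)=r(s,f(s))$. For a Borel set $K'\subset K$, let $F(K')$ consist of the $f\in F$ with graph in $K'$. We say that $\pi$ *stays in $K'$ from $s$* if almost surely $(X_t,a_t)\in K'$ for all $t$. Let $J_\rho(\pi,s;c)$ be defined as $V_\rho(\pi,s)$ with $c$ in place of $r$.

The lexicographic order on vectors is denoted by $\preceq$. It is implied by the componentwise order and is preserved by integration.

We use the following selection theorem (KECHRIS [12, Theorem 28.8]). Let $Y$ be Polish and let $E\subset S\times Y$ be Borel with nonempty compact sections $E_s$. Then $s\mapsto E_s$ is Borel for the Hausdorff metric, and $E$ has a Borel selector.

Our standing assumptions are as follows.

**B1.** There are a Borel function $w\ge1$ on $S$ and constants $M,C$ such that $|r(s,a)|\le Mw(s)$ on $K$ and $P_f^tw\le Cw$ for all $f\in F$, $t\ge0$.

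**B2.** One of the following holds.

- (W) $K$ is closed, $w$ and $Pw$ are continuous, $q$ is weakly continuous, and $r$ is upper semicontinuous.
- (S) For each $s$, the function $r(s,\cdot)$ is upper semicontinuous, and $Pu(s,\cdot)$ is continuous for $u=w$ and for every bounded Borel $u$.

For bounded $r$, B1 always holds with $w=1$. Put $\|u\|=\sup|u|/w$, and let $B_w$ be the space of Borel functions on $S$ of finite norm.

**LEMMA 1.** *Under B1 and (S) there is a separable metrizable topology on $S$, with the same Borel sets, for which (W) holds.*

**PROOF.** For $u$ bounded and Borel, or $u=w$, consider the compact sets
$$H(s)=\{(a,x):a\in A(s),\ -Mw(s)\le x\le r(s,a)\},\qquad H_u(s)=\{(a,Pu(s,a)):a\in A(s)\}.$$
By the selection theorem, $H$ and $H_u$ are Borel maps into a separable metric space. Refining the topology so as to make countably many such maps continuous keeps it separable and metrizable and does not change the Borel sets.

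Let $\tau_0$ be generated by the given topology, $w$ and $H$. Given $\tau_j$, choose a countable set $D_j$ of bounded $\tau_j$-continuous functions that determines weak convergence. Let $\tau_{j+1}$ be generated by $\tau_j$ and the maps $H_u$, $u\in D_j\cup\{w\}$. Finally let $\tau$ be generated by all the $\tau_j$.

Suppose that $(s_k,a_k)\in K$, $s_k\to s$ in $\tau$, and $a_k\to a$. Continuity of $H$ gives $a\in A(s)$ and $\limsup r(s_k,a_k)\le r(s,a)$. Continuity of the $H_u$ gives $Pw(s_k,a_k)\to Pw(s,a)$, and $q(\cdot|s_k,a_k)\to q(\cdot|s,a)$ weakly for every $\tau_j$. Each $\tau$-open set is an increasing union of sets $G_j\in\tau_j$, so the portmanteau theorem gives weak convergence for $\tau$. ∎

Except in Corollary 3, where (W) is assumed, our conclusions do not involve the topology of $S$. We therefore assume B1 and (W) in all proofs.

**LEMMA 2.** (a) *$J_\rho(\pi,s;w)\le Cw(s)/\rho$ for all $\pi,s,\rho$.*

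(b) *If $F(K')\ne\emptyset$ and $\pi$ stays in $K'$ from $s$, then $V_\rho(\pi,s)\le\sup_{f\in F(K')}V_\rho(f,s)$.*

**PROOF.** In a Borel model with bounded returns, the discounted value at a given initial state is the supremum over stationary policies (BLACKWELL [5, Theorem 6]). Apply this after replacing each action outside $K'$ by that of a fixed member of $F(K')$. We obtain (b) for every bounded Borel return. Taking $K'=K$ and the return $\min(w,m)$, and letting $m\to\infty$, we obtain (a).

Part (b) now follows by truncating $r$, provided that $\sup_\pi J_\rho(\pi,s;(w-m)^+)\to0$. By (a) at rate $\rho/2$, the tails of this series are small uniformly in $\pi$ and $m$. The expectation at time $t$ is at most $T^t(w-m)^+(s)$, where $Tu(s)=\max_aPu(s,a)$. By (W), $T$ preserves the upper semicontinuous members of $B_w$. Dini's theorem and induction on $t$ then give $T^t(w-m)^+(s)\downarrow0$. ∎

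**LEMMA 3.** *Let $(s_k,a_k)\to(s,a)$ in $K$, let $f_k\in F$, and let $y^k:S\to\mathbb R^d$ have Borel components of norm at most $L$. Let $\mu_k$ be the image of $q(\cdot|s_k,a_k)$ under $x\mapsto(x,f_k(x),y^k(x))$. Along a subsequence, $\mu_k$ converges weakly to a probability $\mu(dx,da',d\xi')$ with first marginal $q(\cdot|s,a)$, and $Py^k(s_k,a_k)\to\int\xi'\,d\mu$.*

**PROOF.** Embed $S$ in a compact metric space $\bar S$. In the coordinates $(x,a',\xi'/w(x))$ the $\mu_k$ are measures on the compact space $\bar S\times A\times[-L,L]^d$, so a subsequence converges. The limit has first marginal $q(\cdot|s,a)$, which is carried by $S$. Hence the convergence also holds on $S\times A\times\mathbb R^d$. For the last assertion, apply the portmanteau theorem to the nonnegative continuous functions $Lw(x)\pm\xi'_n$ and use the continuity of $Pw$. ∎

We next describe the equations. Put $r_0=r$, and $r_n=0$ for $n\ne0$. Components with index $-2$ are always zero. Given $y_{-1},y_0,\ldots\in B_w$, define
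$$b_n(s,a)=y_{n-1}(s)+y_n(s)-r_n(s,a)-Py_n(s,a),$$
$$K_{-2}=K,\qquad K_n=\{(s,a)\in K_{n-1}:b_n(s,a)=0\}.$$
For $m\ge-1$ and $u_\rho=\sum_{n=-1}^m\rho^ny_n$, collecting powers of $\rho$ gives
$$r=(1+\rho)u_\rho-Pu_\rho-\sum_{n=-1}^m\rho^nb_n+\rho^{m+1}(r_{m+1}-y_m).\tag{1}$$
Telescoping, which Lemma 2(a) permits, yields
$$V_\rho(\pi,s)=\sum_{n=-1}^m\rho^n\{y_n(s)-J_\rho(\pi,s;b_n)\}+\rho^{m+1}J_\rho(\pi,s;r_{m+1}-y_m).\tag{2}$$

Fix $N\ge-1$. An *$\varepsilon$-subsolution* is a pair $(f,y)$, with $f\in F$ and $y=(y_{-1},\dots,y_{N+1})$, such that
$$b_n(s,f(s))\le\varepsilon w(s)\qquad\text{for all }s\in S,\ -1\le n\le N+1.$$
Its *size* is $\max_n\|y_n\|$. A vector $\xi=(\xi_{-1},\dots,\xi_{N+1})$ *majorizes $\pi$ at $s$* if
$$V_\rho(\pi,s)\le\sum_{n=-1}^N\rho^n\xi_n+o(\rho^N)\qquad\text{as }\rho\downarrow0.$$

**B3(N).** There is a constant $L$ with the following property. For each $\pi$ and $s$ there are $\varepsilon_k$-subsolutions $(f_k,y^k)$ of size at most $L$, with $\varepsilon_k\to0$, such that $y^k(s)$ converges to a vector that majorizes $\pi$ at $s$.

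For example, B3(−1) holds if from each state the optimal Abel average can be approached by stationary policies whose relative value functions have a common bound. Nothing is required of the other policies.

**THEOREM 1.** *Assume B1 and B2, and let $N\ge-1$. Then B3(N) holds if and only if there are $f\in F$ and $y_{-1},\dots,y_{N+1}\in B_w$ with the following properties.*

(a) *For $-1\le n\le N$ and all $s$,*
$$y_{n-1}(s)+y_n(s)=\max_{a:\,(s,a)\in K_{n-1}}\{r_n(s,a)+Py_n(s,a)\},\tag{3}$$
*and $f(s)$ attains all these maxima.*

(b) *$y_N(s)+y_{N+1}(s)\le r_{N+1}(s,f(s))+P_fy_{N+1}(s)$ for all $s$.*

(c) *The policy $f$ is $N$-discount optimal, and $V_\rho(f,s)=\sum_{n=-1}^N\rho^ny_n(s)+o(\rho^N)$ for all $s$.*

*In that case $y_{-1},\dots,y_N$ are unique and $K_N$ has compact sections.*

**PROOF.** If (a)–(c) hold, then $(f,y)$ is a $0$-subsolution and $y(s)$ majorizes every policy at $s$, so B3(N) holds. Uniqueness follows from (c). Now assume B3(N).

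*Step 1. Construction of $f$ and $y$.* Let $\Gamma_\varepsilon$ be the closure in $K\times\mathbb R^{N+3}$ of the set of points $(s,f'(s),y'(s))$, where $s\in S$ and $(f',y')$ is any $\varepsilon$-subsolution of size at most $L$. Put $\Gamma=\bigcap_{\varepsilon>0}\Gamma_\varepsilon$. This set is closed. Its section at $s$ is compact, since $|\xi_n|\le Lw(s)$ there. By B3(N) and the compactness of $A$, the section contains, for each $\pi$, a point whose vector majorizes $\pi$ at $s$.

Maximize $\xi_{-1}$ over each section, then $\xi_0$ over the maximizers, and so on up to $\xi_{N+1}$. By the selection theorem, each stage yields a Borel maximum and a Borel set with nonempty compact sections. A selector of the last set gives $f\in F$ and a Borel $y$ such that
$$(s,f(s),y(s))\in\Gamma,\qquad \xi\preceq y(s)\ \text{ whenever }(s,a,\xi)\in\Gamma.\tag{4}$$
In particular $y(s)$ majorizes every policy at $s$. From now on $b_n$ refers to this $y$.

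*Step 2. Every point of $\Gamma$ can be continued within $\Gamma$.* Let $(s,a,\xi)\in\Gamma$. It is a limit of points $(s_k,f_k(s_k),y^k(s_k))$ given by $\varepsilon_k$-subsolutions of size at most $L$, with $\varepsilon_k\to0$. Apply Lemma 3. For each $\varepsilon>0$ the $\mu_k$ are eventually carried by the closed set $\Gamma_\varepsilon$, so the limit $\mu$ is carried by $\Gamma$. Its first marginal is $q(\cdot|s,a)$. Since $r$ is upper semicontinuous,
$$\xi_{n-1}+\xi_n\le r_n(s,a)+\int\xi_n'\,d\mu,\qquad -1\le n\le N+1.\tag{5}$$
By (4) we have $\int\xi'\,d\mu\preceq Py(s,a)$. Taking $(a,\xi)=(f(s),y(s))$ gives
$$(b_{-1},\dots,b_{N+1})(s,f(s))\preceq0.\tag{6}$$

*Step 3. The opposite inequality.* The pairs formed by a point $(s,a,\xi)\in\Gamma$ and a probability $\mu$ on $\Gamma$ that has first marginal $q(\cdot|s,a)$ and satisfies (5) make up a Borel set. By Step 2 and the Jankov–von Neumann theorem, $\mu$ can be chosen as a universally measurable function of the point. This choice is the kernel of a Markov chain on $\Gamma$ (BERTSEKAS & SHREVE [3, Propositions 7.49 and 7.45]).

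Fix $(s,a)\in K$ and put $(X_0,a_0)=(s,a)$. Draw $X_1$ from $q(\cdot|s,a)$, and let $(X_t,a_t,\xi^t)$, $t\ge1$, be the chain started at $(X_1,f(X_1),y(X_1))$. Given the past, $X_{t+1}$ has law $q(\cdot|X_t,a_t)$. Let $\pi$ use at time $t$ a Borel version of the conditional law of $a_t$ given $X_t$. By induction on $t$, the policy $\pi$ reproduces the law of each pair $(X_t,a_t)$; this is the construction of DERMAN & STRAUCH [7].

Put $Z_t=\sum_{n=-1}^{N+1}\rho^n\xi^t_n$. Multiplying (5) by $\rho^n$ and summing gives, for $t\ge1$,
$$Er(X_t,a_t)\ge(1+\rho)EZ_t-EZ_{t+1}-L\rho^{N+2}Ew(X_t).$$
Multiply by $\beta^t$, sum over $t\ge1$ and use Lemma 2(a). We find
$$(1+\rho)V_\rho(\pi,s)\ge r(s,a)+\sum_{n=-1}^N\rho^nPy_n(s,a)-O(\rho^{N+1}).$$
Since $y(s)$ majorizes $\pi$ at $s$, it follows that $\sum_{n=-1}^N\rho^nb_n(s,a)\ge-o(\rho^N)$. Therefore
$$(b_{-1},\dots,b_N)(s,a)\succeq0\qquad\text{on }K.\tag{7}$$

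*Step 4. Conclusion.* By (6) and (7), we have $b_n(s,f(s))=0$ for $n\le N$ and $b_{N+1}(s,f(s))\le0$. Together with (7) this gives (a) and (b). Formula (2) with $m=N+1$ now shows that
$$V_\rho(f,s)\ge\sum_{n=-1}^N\rho^ny_n(s)-(1+C)L\rho^{N+1}w(s).$$
As $y(s)$ majorizes every policy, including $f$, we obtain (c).

Finally, let $(s,a_k)\in K_N$ and $a_k\to a$. Lemma 3 with $(f_k,y^k)=(f,y)$ gives a measure $\mu$ on $\Gamma$ that satisfies (5) for $\xi=y(s)$ and $n\le N$. As in Step 2, $(b_{-1},\dots,b_N)(s,a)\preceq0$. By (7), $(s,a)\in K_N$. ∎

The next lemma passes from discounted returns to the average return.

**LEMMA 4.** *Let $r$ be bounded, and let $g\in B_w$ satisfy $g\ge Pg$ on $K$. If $V_\rho(\pi,s)\le g(s)/\rho+Lw(s)$ for all $\pi,s$ and $\rho\le1$, then $g(\pi,s)\le g(s)$ for all $\pi,s$.*

**PROOF.** Put $x_t=E_\pi r(X_t,a_t)$. Applying the hypothesis to the continuations of $\pi$ at time $t$ gives
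$$\sum_{k\ge0}\rho\beta^{k+1}x_{t+k}\le g(s)+\rho LE_\pi w(X_t).$$
Average over $t<n$. The weights on the left sum to one and $(x_t)$ is bounded, so the left side becomes $n^{-1}\sum_{t<n}x_t+o(1)$. Lemma 2(a) at rate $1/n$ gives $n^{-1}\sum_{t<n}E_\pi w(X_t)\le eCw(s)$. Let $n\to\infty$ and then $\rho\downarrow0$. ∎

**COROLLARY 1.** *Let $r$ be bounded, assume B2 with $w=1$, and put $V_\rho=\sup_\pi V_\rho(\pi,\cdot)$. Suppose that for some function $g$ on $S$ the differences $h_\rho=V_\rho-g/\rho$, $0<\rho\le1$, are uniformly bounded. Then there are $f\in F$ and a bounded Borel $h$ such that*
$$g=\max_aPg(\cdot,a)=P_fg,\qquad g+h\le r_f+P_fh.$$
*The policy $f$ is average return optimal, with $g(f,s)=g(s)$.*

**PROOF.** Under (W) with bounded returns, $V_\rho$ is Borel and $(1+\rho)V_\rho=\max_a(r+PV_\rho)$, the maximum being attained by some $f_\rho\in F$ (SCHÄL [16]). Thus $g=\lim\rho V_\rho$ is bounded and Borel, and
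$$(g-Pg)/\rho+g+(1+\rho)h_\rho-r-Ph_\rho\ge0\quad\text{on }K,$$
with equality along $f_\rho$. Multiplying by $\rho$ and letting $\rho\downarrow0$ gives $g\ge Pg$. The equality then shows that $(f_\rho,(g,h_\rho))$ is an $O(\rho)$-subsolution for $N=-1$. Hence B3(−1) holds.

In Theorem 1 we have $y_{-1}\ge g$ by (4), and $y_{-1}=\lim\rho V_\rho(f,\cdot)\le g$. Take $h=y_0$. Iterating (b) gives $g(f,s)\ge g(s)$, and Lemma 4 completes the proof. ∎

For constant $g$, Corollary 1 is covered by [17] and [8], which allow weaker bounds in that case. For finite $S$ and compact action sets, an exact criterion for solving the multichain equations is due to SCHWEITZER [18]. Steps 2 and 3 above adapt the self-generating sets of ABREU, PEARCE & STACCHETTI [1]. Selecting a Markov law by successive maximization goes back to KRYLOV [14], and lexicographic comparison of coefficients is standard in [20], [6] and [10].

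## 3. OPTIMALITY UNDER BOUNDS ON THE STATIONARY POLICIES

The *evaluation equations* of $f\in F$ are
$$y^f_{-1}=P_fy^f_{-1},\qquad y^f_{-1}+y^f_0=r_f+P_fy^f_0,\qquad y^f_{n-1}+y^f_n=P_fy^f_n\quad(n\ge1).\tag{8}$$
We call $y_n^f$, $n\ge0$, a relative value of order $n$. For $0\le m\le\infty$ consider the following assumption.

**B4(m).** For every $f\in F$, the equations (8) up to order $m$ have a solution in $B_w$ with $\|y_n^f\|\le M_n$, where the positive constants $M_n$ do not depend on $f$.

This assumption concerns only the given return function. It does not require invariant probabilities, or convergence of the powers of $P_f$.

**THEOREM 2.** *Assume B1 and B2.*

(a) *If $N\ge-1$ and B4(N+1) holds, then all conclusions of Theorem 1 hold. If moreover $r$ is bounded, the policy obtained is average return optimal, with average return $y_{-1}$.*

(b) *If B4(∞) holds, then the equations (3) have a solution for all $n$ simultaneously. Some $f\in F$ attains all the maxima and is $n$-discount optimal for every $n$.*

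(c) *If B4(∞) holds with $\sum_{n\ge1}M_n^{-1/n}=\infty$, then this $f$ is Blackwell optimal.*

**PROOF.** (a) By (2) and Lemma 2(a), for $n\le N$,
$$V_\rho(f,s)=\sum_{j=-1}^n\rho^jy_j^f(s)+O(\rho^{n+1})w(s),\tag{9}$$
uniformly in $f\in F$ and $s$. We prove the following two statements by induction on $n=-1,\dots,N$.

(i) B3(n) holds. Theorem 1 then supplies $y_{-1},\dots,y_n$. By its part (c), these extend the functions $y_{-1},\dots,y_{n-1}$ of the preceding stage.

(ii) If $\pi$ stays in $K_{n-1}$ from $s$ but does not stay in $K_n$, then
$$\limsup_{\rho\downarrow0}\rho^{-n}\Big\{V_\rho(\pi,s)-\sum_{j=-1}^n\rho^jy_j(s)\Big\}<0.$$

Assume both at all orders below $n$, and put
$$\Delta_\rho(\pi,s)=\rho^{-n}\Big\{V_\rho(\pi,s)-\sum_{j=-1}^{n-1}\rho^jy_j(s)\Big\}.$$
Let $f\in F(K_{n-1})$. If $n\ge0$, comparing (9) with (2) for $m=n-1$ gives $y_j^f=y_j$ for $j\le n-2$. Optimality at order $n-1$ then gives $y^f_{n-1}\le y_{n-1}$. For $n=-1$ both of these functions are zero by convention. Lemma 2(b) and (9) now show that, whenever $\pi$ stays in $K_{n-1}$ from $s$ and $\rho\le1$,
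$$\Delta_\rho(\pi,s)\le\sup_{f\in F(K_{n-1})}\Big\{\frac{y^f_{n-1}(s)-y_{n-1}(s)}{\rho}+y_n^f(s)\Big\}+O(\rho)w(s)\le L'w(s),\tag{10}$$
with $L'$ independent of $\pi,s,\rho$.

To prove (i), take any $\pi$ and $s$, and let $\lambda=\limsup_{\rho\downarrow0}\Delta_\rho(\pi,s)$. Every pair $(f,(y_j^f)_{j\le n+1})$ is a $0$-subsolution, and their sizes are bounded.

If $\lambda=-\infty$, then $n\ge0$, and $y^{f'}(s)$ majorizes $\pi$ at $s$, where $f'$ is the policy of the preceding stage.

If $\lambda>-\infty$, then (ii) at lower orders shows that $\pi$ stays in $K_{n-1}$. Choose $\rho_k\downarrow0$ along which $\Delta_\rho(\pi,s)\to\lambda$. Choose $f_k$ within $1/k$ of the supremum in (10), and pass to a subsequence with $y^{f_k}(s)\to\xi$. The fraction in (10) is nonpositive and stays bounded below. Hence $\xi_j=y_j(s)$ for $j<n$, and $\xi_n\ge\lambda$. So $\xi$ majorizes $\pi$ at $s$, and (i) is proved.

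For (ii), recall that $b_n\ge0$ on $K_{n-1}$, and choose $k$ with $E_\pi b_n(X_k,a_k)>0$. Let $\pi'$ be the continuation of $\pi$ after the random history up to time $k$. Summing (1), with $m=n$, over the times $t\le k$ gives
$$\Delta_\rho(\pi,s)-y_n(s)=-\sum_{t\le k}\beta^{t+1}E_\pi b_n(X_t,a_t)+\beta^{k+1}E_\pi\{\Delta_\rho(\pi',X_{k+1})-y_n(X_{k+1})\}+O(\rho).$$
Almost surely $\pi'$ stays in $K_{n-1}$ from $X_{k+1}$. By (10), the expression in braces is at most a constant times the integrable variable $w(X_{k+1})$. By Theorem 1(c), its upper limit is at most zero. Fatou's lemma gives (ii), and the induction is complete.

Now let $r$ be bounded. Since $y^{f}_{-1}\le y_{-1}$ for every $f\in F$, Lemma 2(b) and (9) give the hypothesis of Lemma 4 with $g=y_{-1}$. Along the policy of Theorem 1 we have $b_{-1}=0$ and $b_0\le0$, so its average return is at least $y_{-1}$. This proves (a).

(b) The induction now yields $y_n$ for every $n$. The sets $K_n$ are Borel, decreasing, and have nonempty compact sections. Thus $K_\infty=\bigcap_nK_n$ has a Borel selector $f$. By (2), $V_\rho(f,s)=\sum_{j\le n}\rho^jy_j(s)+O(\rho^{n+1})$ for every $n$. So $f$ is $n$-discount optimal for every $n$. By (9) we also have $y_n=y_n^f$, whence $\|y_n\|\le M_n$.

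(c) Fix $\pi$ and $s$. If $\pi$ does not stay in $K_\infty$, then (ii) gives $V_\rho(\pi,s)<V_\rho(f,s)$ for all small $\rho$.

Otherwise put $D(\rho)=V_\rho(\pi,s)-V_\rho(f,s)$. By (2),
$$D(\rho)=\rho^{n+1}\{J_\rho(f,s;y_n)-J_\rho(\pi,s;y_n)\},\qquad n\ge0.$$
Both sides extend analytically to $\operatorname{Re}\rho>0$. In that half-plane $|1+\rho|-1\ge|\rho|^2/(2|1+\rho|)$. Lemma 2(a) at rate $|1+\rho|-1$ therefore shows that $G(\rho)=\rho D(\rho)/(1+\rho)$ satisfies
$$|G(\rho)|\le4Cw(s)M_n|\rho|^n,\qquad n\ge0.$$

We finish with Carleman's classical argument. The function $\zeta\mapsto G(1/\zeta)$ is bounded and analytic for $\operatorname{Re}\zeta>0$. Unless it vanishes identically, it satisfies
$$\int_0^\infty\frac{\log|G(1/(1+ix))|}{1+x^2}\,dx>-\infty$$
(see KOOSIS [13, Chapter III]). Let $\ell(x)$ be the number of $n\ge1$ with $eM_n^{1/n}\le x$. Our bounds give $|G(1/(1+ix))|\le4Cw(s)e^{-\ell(x)}$, while
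$$\int_0^\infty\frac{\ell(x)}{1+x^2}\,dx=\sum_{n\ge1}\arctan\big(e^{-1}M_n^{-1/n}\big)=\infty.$$
Hence $D\equiv0$. ∎

**COROLLARY 2.** *Assume B1 and B2. Suppose that there are functions $g_f$ and positive numbers $\delta_t$ with*
$$|P_f^tr_f-g_f|\le\delta_tw\qquad\text{for all }f\in F,\ t\ge0.\tag{11}$$
*If $N\ge-1$ and $\sum_t(t+1)^{N+1}\delta_t<\infty$, there is an $N$-discount optimal stationary policy. If $\delta_t=O(e^{-c\sqrt t})$ for some $c>0$, there is a Blackwell optimal stationary policy.*

**PROOF.** In both cases $g_f$ is the norm limit of $P_f^tr_f$, so $P_fg_f=g_f$. By Pascal's rule, (8) is solved by
$$y^f_{-1}=g_f,\qquad y_n^f=(-1)^n\sum_{t\ge0}\binom{t+n}{n}(P_f^tr_f-g_f),$$
as long as $M_n=\sum_t\binom{t+n}{n}\delta_t$ is finite. The first assertion follows from Theorem 2(a).

For the second, use $\binom{t+n}n\le2^n(t^n+n^n)/n!$ and $t^n\le(2n)!\,(2/c)^{2n}e^{c\sqrt t/2}$. These give $M_n\le c_1^{n+1}n!$ for a constant $c_1$. Thus $M_n^{1/n}=O(n)$, and Theorem 2(c) applies. ∎

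We return to the model of [19]. Its assumption A5 provides an integer $\nu\ge1$, a number $\kappa>0$ and probabilities $\mu_f$ such that
$$P_f^\nu(s,\cdot)\ge\kappa\mu_f(\cdot)\qquad\text{for all }s\in S,\ f\in F.\tag{12}$$

**COROLLARY 3.** *Let $K=S\times A$, let $r$ be bounded and continuous, let $q$ be weakly continuous, and assume (12). Then there are a constant $g$ and a bounded continuous $v$ with*
$$g+v(s)=\max_{a\in A}\{r(s,a)+Pv(s,a)\},\qquad s\in S.$$
*Some $f\in F$ attains the maximum, has average return $g$, and is both average return optimal and Blackwell optimal.*

**PROOF.** By (12), $P_f^\nu$ contracts the oscillation $\operatorname{osc}u=\sup u-\inf u$ by the factor $1-\kappa$. So (11) holds with $w=1$, constant $g_f$ and geometric $\delta_t$. Take $f$ from Theorem 2(b). Then $g=y_{-1}=g_f$ is constant and $K_{-1}=K$. With $v=y_0$, Theorem 2 gives everything except continuity.

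The optimal discounted value $V_\rho$ is continuous, because its Bellman operator is a contraction on the bounded continuous functions. By Lemma 2(b) and (9), $h_\rho=V_\rho-g/\rho$ is bounded by a constant $L$ for $\rho\le1$. Let $f_\rho$ attain the maximum in the discounted equation, and put $d=h_\rho-v$. The two optimality equations give
$$P_fd-L\rho\le d\le P_{f_\rho}d+L\rho.$$
Hence $|d-Qd|\le L\rho$ for a kernel $Q=\theta P_f+(1-\theta)P_{f_\rho}$, with $\theta:S\to[0,1]$ Borel.

We have $Q\ge\frac12P_{f'}$, where $f'=f$ on $\{\theta\ge\frac12\}$ and $f'=f_\rho$ elsewhere. Applying (12) to $f'$ gives
$$\operatorname{osc}d\le(1-2^{-\nu}\kappa)\operatorname{osc}d+2\nu L\rho.$$
So $\operatorname{osc}(h_\rho-v)\to0$, and $v$ is a uniform limit of continuous functions. ∎

Corollary 3 contains [19, Theorem 2] and uses neither A3, A4 nor local compactness. In comparison with [10], Theorem 2 needs no densities, allows transitions that are only weakly continuous, and replaces geometric convergence by B4. It also does not need the Laurent series used in [6] and [10] to converge. For denumerable $S$, expansions under Liapunov conditions were obtained in [9].

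## 4. SHARPNESS OF THE BOUNDS

In the following examples $w=1$ and (W) holds.

**EXAMPLE 1.** *In Theorem 2(a), bounds up to order $N$ do not suffice.* We use a device of the kind found in BATHER [2]. State $0$ is absorbing with return zero. In state $1$ the return is zero, and action $a\in[0,1]$ leads to states $1,2,0$ with probabilities $1-a$, $a(1-a)$, $a^2$.

If $N=-1$, state $2$ is absorbing with return $1$. If $N\ge0$, state $2$ starts a deterministic path that pays $(-1)^t\binom Nt$ for $t=0,\dots,N$ and then enters state $0$. In both cases state $2$ has discounted value $U(\rho)=\rho^N(1+\rho)^{-N-1}$. The stationary policy using $a$ has value $a(1-a)U(\rho)/(\rho+a)$ in state $1$.

The state space is finite, so for each stationary policy the Laurent coefficients solve (8) at every order. Those of order at most $N$ are bounded uniformly in $a$.

For an arbitrary policy, $\rho^{-N}V_\rho(\pi,1)$ tends to the probability of reaching state $2$. This probability is less than one, since every $a>0$ risks a move to state $0$. Its supremum over policies is one. So no policy is $N$-discount optimal.

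**EXAMPLE 2.** *Let $M_0=1$, let $M_n/M_{n-1}$ be nondecreasing, and let $\sum M_n^{-1/n}<\infty$. Then B4(∞) with these bounds does not imply the existence of a Blackwell optimal policy.*

The numbers $\varepsilon_j=M_{j-1}/M_j\le M_j^{-1/j}$ are summable. Let $B$ be the real Blaschke product with simple zeros $1-2^{-j}$, $j\ge1$. On the unit disc put
$$\Phi(z)=B(z)\prod_{j\ge1}\frac{1-z}{1-z+\varepsilon_j},\qquad R(z)=(1-z)\Phi(z)=\sum_{t\ge0}c_tz^t.$$
Since $|1-z+\varepsilon_j|\ge\max(|1-z|,\varepsilon_j)$, we have $|\Phi(z)|\le M_n|1-z|^n$ for all $n\ge0$.

The states are $0,1,2,\dots$ and an absorbing state $\partial$ with return zero. State $t$ pays $c_t$ and leads to $t+1$. In state $0$ one may instead move to $\partial$ with return zero.

Let $y_{-1}=0$ and $y_n(\partial)=0$. For $n\ge0$, let $y_n(t)$ be the coefficient of $z^t$ in $-z^{n+1}\Phi(z)/(1-z)^n$. Then $|y_n|\le M_n$ by Cauchy's estimate, and $y_n(0)=0$. Comparing coefficients shows that these functions solve (8) for both stationary policies.

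Every policy has value $p\beta R(\beta)$ in state $0$ for some fixed $p\in[0,1]$, and both $p=0$ and $p=1$ occur. Since $R(\beta)$ changes sign infinitely often as $\beta\uparrow1$, no policy is Blackwell optimal.

**EXAMPLE 3.** *In Corollary 2, $\sqrt t$ cannot be replaced by $t^\theta$ with $0<\theta<\frac12$.* Choose $\lambda\in(0,1)$ with $\lambda/(1+\lambda)>\theta$. Choose $\omega\in(\pi/2,\pi)$ with $\lambda\omega<\pi/2$, and put $\eta=\frac12\cos\lambda\omega$. Use the model of Example 2 with
$$R(z)=e^{-u}\cos(\eta u),\qquad u=(1-z)^{-\lambda}.$$
In the sector $|\arg(1-z)|\le\omega$ we have $|R(z)|\le\exp(-\eta|1-z|^{-\lambda})$.

Apply Cauchy's formula on the boundary of the part of this sector inside $|z|\le2$. On the two straight segments, $|z|\ge1+|\cos\omega|\,|1-z|$. Hence, for suitable $c,c'>0$,
$$|c_t|=O\Big(2^{-t}+\sup_{x>0}\exp(-\eta x^{-\lambda}-ctx)\Big)=O\big(\exp(-c't^{\lambda/(1+\lambda)})\big).$$
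So (11) holds with $g_f=0$ and $\delta_t=O(e^{-t^\theta})$. Again $R(\beta)$ changes sign infinitely often as $\beta\uparrow1$, and no policy is Blackwell optimal.

These examples do not decide whether the moment condition in the first assertion of Corollary 2 can be weakened.
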